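# Nonlinear Input-Output Transformations for Equilibrium-Independent Passivation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that satisfies the same projective quadratic inequality (PQI) at all of its equilibria can be passivized by a matrix acting on its input and output. We ask what becomes possible when the matrix is replaced by a homeomorphism. We first consider SISO systems whose steady states lie on a known simple curve, unbounded at both ends, along which the PQI varies continuously. One transformation passivizes all such systems if and only if any two of the PQIs are violated by a common vector and the associated cones escape to infinity with the curve. We then show that a given square system with continuous dynamics can be made strictly maximal equilibrium-independent passive if and only if a static transformation makes it globally asymptotically stable under every constant input and input-to-state stable in the Lyapunov sense. No uniformity over the equilibria is required. We apply this to diffusively-coupled networks and to a class of minimum-phase systems. Finally, we exhibit a linear system that is passivized by a piecewise-linear map, but by no matrix and no diffeomorphism.

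## I. Introduction

Passivity reduces the analysis of a network to the analysis of its components [2]. The limit of a network is rarely known beforehand, so one asks each agent to be passive with respect to all of its equilibria [3]. If its steady-state relation is also maximally monotone, the agent is maximal equilibrium-independent passive (MEIP). The steady states of networks of MEIP systems solve a dual pair of convex optimization problems [4].

Sharf, Jain and Zelazo [1] brought passive-short agents into this framework. They associate a double cone with the passivity indices of an agent, map it linearly onto the cone of monotonicity, and show that the same map passivizes the agent. This requires one cone to serve all equilibria. For nonlinear agents the cone usually changes with the equilibrium, and it may not exist at all. This paper asks which systems can be passivized, with respect to all equilibria at once, by a nonlinear change of the input-output (I/O) coordinates.

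### A. Literature Review

Passivation by a constant matrix was developed for finite-gain systems in [5] and for passive-short systems in [1]. All passivizing matrices for given indices, SISO and MIMO, are described in [6], which also seeks a common matrix for several equilibria with different indices. Matrix-valued indices are treated in [7]. These transformations are linear. Nonlinear feedback passivation [8] uses the state and concerns a single equilibrium.

The closest nonlinear results are those of Grüne, Sontag and Wirth [9] and Kellett and Dower [10]. They relate input-to-state stability (ISS) to finite $\mathcal L_2$-gain through changes of coordinates. These coordinates are centered at one equilibrium, whereas we need a single change of the port variables that serves a continuum of equilibria.

We borrow the rescaling of Lyapunov functions from [11] and a small-gain construction from [12]. Our geometric criterion is analogous to Geroch's theorem relating compact causal diamonds to Cauchy time functions [13], although that theorem is not used.

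### B. Contributions

We answer the question for two kinds of information about the agent.

1. *The indices are known.* For SISO systems with a continuous field of PQIs along a simple cursive curve, Theorem 2 gives a necessary and sufficient geometric condition for one transformation to passivize every consistent system. For output-passive-short data along a bounded nondecreasing steady-state map, the shortage must grow sublinearly with the input. A matrix requires it to be bounded.
2. *The model is known.* Theorem 3 characterizes the square systems that can be made strictly MEIP. These systems can also be made MEIP with any continuous, strictly monotone and coercive steady-state map.

Section II gives background and Section III formulates the problem. Sections IV and V treat the first case, and Section VI treats the second. Section VII considers networks, and Section VIII presents two case studies.

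*Preliminaries:* Upright letters denote steady-state values, and $\Delta$ denotes the deviation from them. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. GAS stands for globally asymptotically stable, and refers to all solutions when these are not unique. We use without comment that a continuous bijection of $\mathbb R^m$ is a homeomorphism. We fix a $C^1$ function $\vartheta$ with $0\le\vartheta'\le1$, $\vartheta=0$ on $(-\infty,0]$, and $\vartheta'=1$ on $[1,\infty)$.

## II. Background

We consider systems
$$\Sigma:\quad \dot x=f(x,u),\qquad y=h(x,u),$$
with $x\in\mathbb R^n$, $u,y\in\mathbb R^d$ and continuous $f,h$, and we write $z=(u,y)$. An equilibrium is a pair $(\mathrm x,\mathrm u)$ with $f(\mathrm x,\mathrm u)=0$. The I/O pairs $\mathrm z$ of the equilibria form the *steady-state relation*.

A *storage function* at $\mathrm x$ is a $C^1$ function that vanishes at $\mathrm x$ and is positive elsewhere. Inequalities involving $\dot S=\nabla S^\top f$ are required for all $(x,u)$. The system is MEIP if its steady-state relation is maximally monotone and each equilibrium has a storage function with $\dot S\le\Delta u^\top\Delta y$.

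**Definition 1.** An MEIP system is *strictly MEIP* if there are $\rho,\nu>0$ such that each equilibrium has a radially unbounded storage function $S$ and an $\alpha\in\mathcal K_\infty$ with
$$\dot S\le\Delta u^\top\Delta y-\rho|\Delta y|^2-\nu|\Delta u|^2-\alpha(|\Delta x|).$$

**Definition 2.** A *transformation* is a homeomorphism $T:(u,y)\mapsto(\tilde u,\tilde y)$ of $\mathbb R^{2d}$. It *passivizes* $\Sigma$ if each equilibrium has a storage function with $\dot S\le\Delta\tilde u^\top\Delta\tilde y$. It is *admissible* for $\Sigma$ if $(x,u)\mapsto(x,\tilde u)$ is a bijection of $\mathbb R^{n+d}$.

Admissibility means that $\tilde u$ can serve as the new input. We also recall a converse Lyapunov theorem.

**Theorem 1** ([14], [15]). *Let $\mathrm x$ be a GAS equilibrium of a continuous vector field $F$. There is a radially unbounded storage function $V$ at $\mathrm x$ with $\nabla V^\top F<0$ away from $\mathrm x$. If $\mathrm x=0$ and $F$ is positively homogeneous of degree one, then $V$ can be taken positively homogeneous of degree two.*

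## III. Motivation and Problem Formulation

**Example 1.** Let $\dot x=\sin(x^2)+u$ and $y=x$. At the equilibrium $\mathrm x=\sigma$, the function $S=\frac12(x-\sigma)^2$ satisfies
$$\dot S\le\Delta u\Delta y+(2|\sigma|+2)\Delta y^2.$$
The chords of the curve $\mathrm u=-\sin(\mathrm y^2)$ have a dense set of directions, so no matrix makes it monotone. However, $\tilde u=u+\sin(y^2)+y$, $\tilde y=y$ passivizes the system.

One might guess that shortage of passivity at each equilibrium always suffices once nonlinear maps are allowed. This is false.

**Example 2.** With $\psi=1/(1+x_1^2x_2^2)$, let
$$\dot x_1=\psi x_2,\qquad \dot x_2=u-\psi x_1(1+x_1x_2),\qquad y=x_2.$$
The equilibria are $\mathrm x=(\sigma,0)$, $\mathrm u=\sigma$, so the steady-state relation $k$ is the line $\mathrm y=0$. For $S=\frac12|x-\mathrm x|^2$,
$$\dot S=(u-\sigma)y+(1-\psi)(\sigma y-1)\le(u-\sigma)y+\tfrac14\sigma^2y^2.$$
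Thus a constant output feedback passivizes any bounded set of equilibria.

Suppose that a transformation $T$ passivizes all of them. Then $T(k)$ is monotone, and it is a simple curve tending to infinity at both ends. Such a curve is maximally monotone [1, Lemma 1].

The system has a trajectory with $y\equiv1$, along which $x_1\to\infty$ and $u\to1$. Storage functions are nonnegative, so the limit of $\Delta\tilde u\Delta\tilde y$ along this trajectory is nonnegative for every equilibrium. Maximality gives $T(1,1)\in T(k)$, which is impossible.

These examples lead to two problems. When do equilibrium-dependent indices determine a passivizing transformation? And which individual systems can be passivized when the whole model may be used?

## IV. Fields of PQIs: A Geometric Criterion

In this section $d=1$. A non-trivial PQI, in the sense of [1], is an inequality $q(\xi,\chi)\ge0$ where $q$ is an indefinite quadratic form.

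**Definition 3.** A *PQI field* consists of a continuous injective curve $\mathrm z_\sigma=(\mathrm u_\sigma,\mathrm y_\sigma)$, $\sigma\in\mathbb R$, with $|\mathrm z_\sigma|\to\infty$ as $|\sigma|\to\infty$, and a continuous family of indefinite quadratic forms $q_\sigma$ such that
$$q_\sigma(\mathrm z_\tau-\mathrm z_\sigma)\ge0\quad\text{for all }\sigma,\tau.\tag{1}$$
A system is *consistent* with the field if each of its equilibria has the I/O pair $\mathrm z_\sigma$ for some $\sigma$, and a storage function with $\dot S\le q_\sigma(z-\mathrm z_\sigma)$.

A consistent system need not attain every point of the curve. If some system does, then (1) follows by evaluating its dissipation inequalities at equilibria.

The solution set of $q_\sigma\ge0$ is a union $P_\sigma\cup(-P_\sigma)$ of two closed pointed convex cones. The curve distinguishes between them.

**Proposition 1.** *The cones $P_\sigma$ can be chosen continuously in $\sigma$ so that*
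$$\mathrm z_\tau-\mathrm z_\sigma\in P_\sigma\cap P_\tau\quad\text{for }\sigma<\tau.\tag{2}$$
*Moreover, $q_\sigma$ and $q_\tau$ are negative at a common vector if and only if $P_\sigma\cap(-P_\tau)=\{0\}$.*

*Proof.* For a short interval $I$, choose a linear functional $\ell$ whose kernel is a negative direction of all $q_\sigma$, $\sigma\in I$. By (1), $\ell(\mathrm z_\tau-\mathrm z_\sigma)\ne0$ for $\sigma\in I$ and $\tau\ne\sigma$. Its sign is therefore constant for $\tau>\sigma$, and constant for $\tau<\sigma$. Pairs inside $I$ show that these signs are opposite. Normalize the first to be positive and put $P_\sigma=\{q_\sigma\ge0,\ \ell\ge0\}$. These local choices agree, since (2) determines $P_\sigma$.

Suppose that $\ker\ell$ is a negative direction of both $q_\sigma$ and $q_\tau$. Then $\ell$ has a constant sign on $P_\sigma\setminus\{0\}$ and on $P_\tau\setminus\{0\}$, and the signs agree by (2). Hence $P_\sigma\cap(-P_\tau)=\{0\}$. Conversely, this equality makes the closed cone $P_\sigma+P_\tau$ pointed. The kernel of a functional that is strictly positive on it is a common negative direction. ∎

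We can now state the first main result.

**Theorem 2.** *For a PQI field, the following are equivalent.*

*i) One transformation passivizes every consistent system.*

*ii) There is a transformation for which $q_\sigma(z-\mathrm z_\sigma)\ge0$ implies $\Delta\tilde u\Delta\tilde y\ge0$, for all $z$ and $\sigma$. Here $(\Delta\tilde u,\Delta\tilde y)=T(z)-T(\mathrm z_\sigma)$.*

*iii) The following two conditions hold:*

- *(C1) Any two forms $q_\sigma,q_\tau$ are negative at a common vector.*
- *(C2) The distance from the origin to $\mathrm z_\sigma+P_\sigma$ tends to infinity as $\sigma\to+\infty$, and so does the distance to $\mathrm z_\sigma-P_\sigma$ as $\sigma\to-\infty$.*

*iv) There are numbers $\mu_\sigma>0$ and a transformation taking the curve onto the diagonal such that, for all $z$ and $\sigma$,*
$$\mu_\sigma q_\sigma(z-\mathrm z_\sigma)\le\Delta\tilde u\Delta\tilde y-\tfrac14\Delta\tilde u^2-\tfrac18\Delta\tilde y^2.\tag{3}$$

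The theorem concerns dissipation inequalities. As for matrices, admissibility must be checked for the system at hand. We first record a sharp threshold that follows from it.

**Corollary 1.** *Let $\mathrm z_\sigma=(\sigma,k(\sigma))$ with $k$ continuous and nondecreasing, and let $q_\sigma=\xi\chi+\kappa(\sigma)\chi^2$ with $\kappa\ge0$ continuous. One transformation passivizes every consistent system if and only if $\kappa(\sigma)=o(|\sigma|)$ at each end of the real line at which $k$ is bounded. A matrix does so if and only if $\kappa$ is bounded.*

*Proof.* Here $P_\sigma=\{\chi\ge0,\ \xi+\kappa(\sigma)\chi\ge0\}$, so (C1) holds. Consider $\sigma\to+\infty$, the other end being symmetric. If $k(\sigma)\to\infty$, then (C2) holds at this end. Otherwise, for large $M$ and $\sigma\ge0$, the set $\mathrm z_\sigma+P_\sigma$ misses $[-M,M]^2$ exactly when
$$\sigma-\kappa(\sigma)(M-k(\sigma))>M.$$
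This holds eventually, for every large $M$, if and only if $\kappa(\sigma)=o(\sigma)$.

If $\kappa$ is bounded, a constant output feedback works. Conversely, a matrix $T$ satisfying i) also satisfies ii), as shown below. Then $T^{-1}(1,-1)$ violates every PQI, which bounds $\kappa$. ∎

*Proof of Theorem 2, iv) ⇒ i) ⇒ ii) ⇒ iii).* The first implication follows by multiplying the storage functions by $\mu_\sigma$.

Let $T$ satisfy i). Fix $\sigma$ and a slope $g$ with $q_\sigma(1,g)>0$. The system
$$\dot x=(u-\mathrm u_\sigma)^2,\qquad y=\mathrm y_\sigma+g(u-\mathrm u_\sigma)$$
is consistent, with storage functions $q_\sigma(1,g)\log(1+(x-\mathrm x)^2)$. Every storage function has zero gradient at $x=\mathrm x$. Passivity therefore gives $\Delta\tilde u\Delta\tilde y\ge0$ on the line of slope $g$ through $\mathrm z_\sigma$. These lines are dense in the double cone, so $T$ satisfies ii).

Now let $T$ satisfy ii), and put $a=\tilde u+\tilde y$. On $\mathrm z_\sigma\pm P_\sigma$ we have
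$$|\Delta\tilde u|+|\Delta\tilde y|=|a(z)-a(\mathrm z_\sigma)|.\tag{4}$$
Hence $a-a(\mathrm z_\sigma)$ vanishes there only at $\mathrm z_\sigma$. In particular, $a(\mathrm z_\sigma)$ is strictly monotone in $\sigma$. Replacing $T$ by $-T$ if needed, we assume that it increases. It tends to $\pm\infty$ by (4), since $T$ is proper.

By connectedness and (2), $a\ge a(\mathrm z_\sigma)$ on $\mathrm z_\sigma+P_\sigma$ and $a\le a(\mathrm z_\sigma)$ on $\mathrm z_\sigma-P_\sigma$. As $a$ is bounded on compact sets, (C2) follows.

If (C1) fails, there are $\sigma<\tau$ and a nonzero $w\in P_\sigma\cap(-P_\tau)$. The ray $\mathrm z_\sigma+tw$, $t\ge0$, lies in both $\mathrm z_\sigma+P_\sigma$ and $\mathrm z_\tau-P_\tau$. Thus $a$ is bounded on it, and by (4) so is $T$. This contradicts properness. ∎

## V. From Cones to Passivation

The remaining implication uses a lemma that will also serve in Section VI, so we state it for any $d$.

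Call $\lambda:\mathbb R^d\to\mathbb R^d$ a *target* if it is continuous, strictly monotone, and $v^\top\lambda(v)/|v|\to\infty$ as $|v|\to\infty$. Its graph is maximally monotone. For $d=1$, the targets are the increasing homeomorphisms. Put
$$c(v,\mathrm v)=(v-\mathrm v)^\top(\lambda(v)-\lambda(\mathrm v)).$$
Monotonicity gives
$$2(v-\mathrm v)^\top\lambda(v)\ge v^\top\lambda(v)+(v-2\mathrm v)^\top\lambda(2\mathrm v).$$
Hence $c/(1+|v-\mathrm v|)\to\infty$ when one argument tends to infinity and the other stays bounded.

**Lemma 1.** *Let $\lambda$ be a target. Let $H(x,v)\in\mathbb R^d$ and $\omega(x,v,\mathrm v)\in\mathbb R$ be continuous, and suppose that:*

- *$\omega\le c/4$ everywhere;*
- *$\omega(x,v,v)<0$ whenever $H(x,v)\ne0$;*
- *$\omega\to-\infty$ as $|x|\to\infty$, locally uniformly in $(v,\mathrm v)$.*

*Then there is a homeomorphism $(v,e)\mapsto(\tilde u,\tilde y)=(v,\lambda(v)+b(v,e))$ with $b(v,0)=0$ such that, for $e=H(x,v)$,*
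$$\omega\le\Delta\tilde u^\top\Delta\tilde y-\tfrac12c-|b|^2.\tag{5}$$
*The deviations are taken from $(\mathrm v,\lambda(\mathrm v))$. If $\lambda$ is the identity, then*
$$\omega\le\Delta\tilde u^\top\Delta\tilde y-\tfrac14|\Delta\tilde u|^2-\tfrac18|\Delta\tilde y|^2.\tag{6}$$

*Proof.* Define
$$m(x,v)=\min_{\mathrm v}\frac{c(v,\mathrm v)/2-\omega(x,v,\mathrm v)}{1+|v-\mathrm v|}.$$
The numerator is at least $c/4$. So the quotient tends to infinity with $|\mathrm v|$, uniformly in $x$ and locally uniformly in $v$. The minimum is therefore attained, and $m$ is continuous and nonnegative. The second assumption and strict monotonicity give $m>0$ where $H\neq0$. The third gives $m\to\infty$ as $|x|\to\infty$, locally uniformly in $v$.

Put $m_1=\min(m,\sqrt m)$. For each integer $j\ge1$, the function
$$r\mapsto\inf\{m_1(x,v):\ |v|\le j,\ |H(x,v)|\ge r\}$$
is nondecreasing, positive for $r>0$, and tends to infinity. It thus has a minorant $\beta_j\in\mathcal K_\infty$. For $|v|=j+t$, with $j\ge0$ an integer and $0\le t\le1$, define $b(v,0)=0$ and
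$$b(v,e)=\big[(1-t)\beta_{j+1}(|e|)+t\beta_{j+2}(|e|)\big]\frac e{|e|}.$$
Then $b$ is continuous, each $b(v,\cdot)$ is a bijection, and $|b(v,H(x,v))|\le m_1(x,v)$. Consequently,
$$|v-\mathrm v||b|+|b|^2\le(1+|v-\mathrm v|)m\le c/2-\omega.$$
Since $\Delta\tilde u^\top\Delta\tilde y\ge c-|v-\mathrm v||b|$, this proves (5). For the identity target, $c=|\Delta\tilde u|^2$ and $|\Delta\tilde y|^2\le2c+2|b|^2$, which gives (6). ∎

The idea is now to pass a line of negative direction through each steady state. These lines may cross, so we replace them by envelopes that foliate the plane.

*Proof of Theorem 2, iii) ⇒ iv).*

*Step 1: a linear normalization.* Describe $P_\sigma$ by an interval of angles $[\theta^-_\sigma,\theta^+_\sigma]$ with continuous endpoints. The function $\theta^+_\sigma-\theta^-_\tau$ is less than $\pi$ for $\sigma=\tau$, and never equals $\pi$ by (C1) and Proposition 1. So it is always less than $\pi$. After a rotation, all the intervals lie in $[0,\pi]$, and they do not reach both endpoints. After a reflection if needed,
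$$0\le\theta^-_\sigma<\theta^+_\sigma<\pi\quad\text{for all }\sigma.$$
We keep the names $u,y$ for the new coordinates.

Put $\kappa^0_\sigma=-\cot\theta^+_\sigma$, $\kappa_\sigma=\max(\kappa^0_\sigma,0)$ and $\ell=\xi+\kappa_\sigma^0\chi$. The edges of $P_\sigma$ lie on $\ell=0$ and on $\chi=\delta\ell$ for some $\delta\ge0$. Thus $q_\sigma$ is a positive multiple of
$$\ell(\chi-\delta\ell)\le\xi\chi+\kappa_\sigma\chi^2,$$
and it suffices to prove (3) for the form on the right. By (2), for $\sigma<\tau$,
$$\mathrm y_\tau\ge\mathrm y_\sigma,\qquad \mathrm u_\tau-\mathrm u_\sigma+\min(\kappa_\sigma,\kappa_\tau)(\mathrm y_\tau-\mathrm y_\sigma)\ge0.\tag{7}$$
Locally, two independent linear functionals are therefore monotone along the curve. So the curve is locally rectifiable, and we take $\sigma$ to be arclength.

*Step 2: the lines.* Choose a smooth function $K_\sigma\in[\kappa_\sigma+1,\kappa_\sigma+2]$ and put
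$$r(\sigma,y)=\mathrm u_\sigma-K_\sigma(y-\mathrm y_\sigma).$$
By (7),
$$r(\tau,\mathrm y_\sigma)\ge\mathrm u_\sigma\ \text{ for }\tau\ge\sigma,\qquad r(\tau,\mathrm y_\sigma)\le\mathrm u_\sigma\ \text{ for }\tau\le\sigma.\tag{8}$$

We claim that $r(\sigma,y)\to\pm\infty$ as $\sigma\to\pm\infty$, uniformly on every interval $|y|\le M$. By symmetry, consider $\sigma\to+\infty$. If $\mathrm y_\sigma\to\infty$, fix $\tau$ with $\mathrm y_\tau\ge M$. For $\sigma>\tau$, (7) gives $r(\sigma,y)\ge\mathrm u_\tau+\mathrm y_\sigma-\mathrm y_\tau$, which tends to infinity.

Otherwise we may assume $M>\sup\mathrm y_\sigma$. Then $\mathrm u_\sigma\to+\infty$, by (7) and $|\mathrm z_\sigma|\to\infty$. Put $\hat u_\sigma=\mathrm u_\sigma-\kappa^0_\sigma(M-\mathrm y_\sigma)$. For $\sigma\geq0$, the segment from $\mathrm z_\sigma$ to $(\hat u_\sigma,M)$ lies in $\mathrm z_\sigma+P_\sigma$ and in the strip $\mathrm y_0\le y\le M$. By (C2), it eventually misses any rectangle $[-R,R]\times[\mathrm y_0,M]$. It starts to the right of that rectangle, so $\hat u_\sigma\to+\infty$. The claim follows from
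$$r(\sigma,y)\ge\min(\mathrm u_\sigma,\hat u_\sigma)-2(M-\mathrm y_0).$$

*Step 3: the foliation.* Define
$$g(\sigma,y)=\begin{cases}\min_{\tau\ge\sigma}r(\tau,y)-(2-\tanh\sigma)(y-\mathrm y_\sigma)^3,&y\ge\mathrm y_\sigma,\\[2pt] \max_{\tau\le\sigma}r(\tau,y)-(2+\tanh\sigma)(y-\mathrm y_\sigma)^3,&y\le\mathrm y_\sigma.\end{cases}$$
By (8), both expressions equal $\mathrm u_\sigma$ when $y=\mathrm y_\sigma$. By Step 2, the extrema can locally be taken over bounded intervals. Hence $g$ is locally Lipschitz.

Fix $y$. Where $\mathrm y_\sigma\ne y$, the extremum is nondecreasing in $\sigma$ and the cubic term, with its sign, is strictly increasing. Where $\mathrm y_\sigma=y$, we have $g=\mathrm u_\sigma$, which is strictly increasing by (7) and injectivity. Thus $g(\cdot,y)$ is strictly increasing.

It is also onto. As $\sigma\to+\infty$, either the second expression eventually applies and $g\ge r\to\infty$, or the first applies and its cubic term is bounded. The other end is symmetric.

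The equation $u=g(v,y)$ therefore defines global coordinates $v$ and $e=y-\mathrm y_v$ on the plane. In them, $\mathrm z_\sigma$ is the point $(\sigma,0)$.

*Step 4: the inequality.* With $\chi=y-\mathrm y_\sigma$, put
$$\omega_0(y,v,\sigma)=(g(v,y)-\mathrm u_\sigma)\chi+\kappa_\sigma\chi^2.$$
The definition of $g$ gives $(g(\sigma,y)-\mathrm u_\sigma)\chi\le-K_\sigma\chi^2-\chi^4$. Applied with $v$ in place of $\sigma$, this shows that $\omega_0\to-\infty$ as $|y|\to\infty$, locally uniformly in $(v,\sigma)$. It also gives
$$\omega_0\le(g(v,y)-g(\sigma,y))\chi-\chi^2\le\tfrac14(g(v,y)-g(\sigma,y))^2.$$
In particular, $\omega_0\le-e^2$ when $v=\sigma$. Since $g$ is locally Lipschitz, $\Omega(v,\sigma)=\sup_y\omega_0$ is at most a constant times $(v-\sigma)^2$ on each compact set.

Choose an increasing homeomorphism $\phi$ of $\mathbb R$, with all difference quotients at least one, such that
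$$|\phi(v)|\ge\sup_{|\sigma|\le|v|}\Omega(v,\sigma)\quad\text{for }|v|\ge1.$$
For $\sigma$ in a compact set, $\Omega$ is then at most a constant times $(\phi(v)-\phi(\sigma))^2$ for all $v$. So there is a continuous $\mu(\sigma)>0$ with $\mu\omega_0\le\frac14(\phi(v)-\phi(\sigma))^2$.

Apply Lemma 1 in the variables $\phi(v),\phi(\sigma)$, with the identity target, $x=y$, $H=e$ and $\omega=\mu\omega_0$. Then (6) yields (3). ∎

**Remark 1.** Step 1 shows that, under (C1), a matrix passivizes any compact range of equilibria, since $\kappa_\sigma$ is bounded there. When only the indices are known, nonlinear maps are therefore needed only for unbounded ranges.

## VI. Stability Under Constant Inputs and Passivation

We now allow the transformation to depend on the model, and let $d$ be arbitrary. For a system $\dot x=F(x,v)$, consider two properties.

- **(S1)** Every constant input $\mathrm v\in\mathbb R^d$ has a GAS equilibrium $\mathrm x(\mathrm v)$.
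- **(S2)** There is a radially unbounded $C^1$ function $W$ such that $\nabla W^\top F(x,v)\to-\infty$ as $|x|\to\infty$, locally uniformly in $v$.

An ISS-Lyapunov function at a single equilibrium gives (S2). For locally Lipschitz $F$, such a function exists whenever the system is ISS at that equilibrium [16].

**Theorem 3.** *The following are equivalent.*

*i) An admissible transformation makes $\Sigma$ strictly MEIP.*

*ii) An admissible transformation turns $\Sigma$ into a system satisfying (S1) and (S2).*

*Suppose they hold. Let $\lambda$ be a target, let $T_0$ be a homeomorphism from the steady-state relation $k$ onto the graph of $\lambda$, and let $k_0\subset k$ be compact. Then there is an admissible transformation $T$ with $T(k)=T_0(k)$ and $T=T_0$ on $k_0$, such that each equilibrium has a radially unbounded storage function and an $\alpha\in\mathcal K_\infty$ with*
$$\dot S\le\Delta\tilde u^\top\Delta\tilde y-\alpha(|\Delta x|+|\Delta\tilde u|).\tag{9}$$

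This is a nonlinear counterpart of [1, Theorem 6], which starts from a stabilizing gain for a linear system. In particular, every system that itself satisfies (S1) and (S2) can be made MEIP, with no assumption of finite gain, exponential stability or monotonicity. The proof uses the following lemma, which is proved in the appendix.

**Lemma 2.** *Under (S1) and (S2), the map $\mathrm x(\cdot)$ is continuous. Fix a target and a ball in $\mathbb R^d$. After a homeomorphic change of the input that is the identity on this ball, there is a function $S(x,\mathrm v)$, continuous together with $\nabla_xS$, such that $\dot S=\nabla_xS(x,\mathrm v)^\top F(x,v)$ has these properties:*

*a) $S(\cdot,\mathrm v)$ is a storage function at $\mathrm x(\mathrm v)$, and $\dot S<0$ when $v=\mathrm v$ and $x\ne\mathrm x(\mathrm v)$.*

*b) $S\to\infty$ and $\dot S\to-\infty$ as $|x|\to\infty$, locally uniformly in $(v,\mathrm v)$.*

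*c) $\dot S\le c(v,\mathrm v)/8$ everywhere.*

*Proof of Theorem 3.* Assume i). The inverse of the transformed relation is maximally and strongly monotone, hence onto [17, Proposition 12.54]. So every constant $\tilde u$ has an equilibrium. The inequality
$$\dot S\le|\Delta\tilde u|^2/(4\rho)-\alpha(|\Delta x|)$$
gives (S1) and (S2).

Assume ii), and write the transformed system as $\dot x=F(x,v)$, $e=H(x,v)$. Subtracting the continuous function $H(\mathrm x(v),v)$ from $e$, we may assume that $k$ corresponds to $e=0$. After a homeomorphic change of $v$, we may assume that $T_0$ sends the steady state $(\mathrm v,0)$ to $(\mathrm v,\lambda(\mathrm v))$. Apply Lemma 2 with a ball containing the inputs of $k_0$. All these changes preserve admissibility, (S1) and (S2).

Write $\dot S=\omega-p$, where
$$\omega=c/8+\dot S/2,\qquad p=c/8-\dot S/2.$$
By Lemma 2, $\omega$ satisfies the assumptions of Lemma 1. Let $T$ be the resulting transformation, composed with the earlier changes. It is admissible because $\tilde u=v$. It takes $k$ onto the graph of $\lambda$ and agrees with $T_0$ on $k_0$.

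Fix $\mathrm v$. We have $p\ge c/16$ by c). Together with a) and b), this shows that $p$ is positive except at $(x,v)=(\mathrm x(\mathrm v),\mathrm v)$, and tends to infinity with $|x|+|v|$. Hence $p\ge\alpha(|\Delta x|+|\Delta v|)$ for some $\alpha\in\mathcal K_\infty$, and (5) gives (9). Choosing the identity target and using (6) gives i). ∎

## VII. The Network Optimization Framework

Consider SISO agents satisfying condition ii) of Theorem 3. Choose targets $\lambda_i=\Lambda_i'$, and transform the agents so that (9) holds. Couple them through edge controllers $\zeta\mapsto\mu$ by
$$\zeta=\mathcal E^\top\tilde y,\qquad \tilde u=-\mathcal E\mu,$$
where $\mathcal E$ is the incidence matrix of a graph. The controllers are MEIP with radially unbounded storage functions, and their joint steady-state relation is $\partial\Gamma$ for a convex function $\Gamma$. Let $\Lambda=\sum_i\Lambda_i$, and let $\star$ denote the Legendre transform.

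**Corollary 2.** *Suppose that the network has an equilibrium, and that the coupling equations define all signals as continuous functions of the state. Then $\tilde y$ converges to the unique minimizer of $\Lambda^\star(\tilde{\mathrm y})+\Gamma(\mathcal E^\top\tilde{\mathrm y})$, and $\tilde u$ converges to the corresponding steady-state input.*

The second assumption is automatic for controllers without feedthrough.

*Proof.* Add the storage functions of the agents and controllers at a network equilibrium. The supply rates cancel, so the derivative of the sum is at most $-\sum_i\alpha_i(|\Delta x_i|+|\Delta\tilde u_i|)$. The state is therefore bounded, and so is its derivative. Barbalat's lemma gives $\Delta x\to0$ and $\Delta\tilde u\to0$, hence $\Delta\tilde y\to0$.

The equilibrium equations give
$$0\in\nabla\Lambda^\star(\tilde{\mathrm y})+\mathcal E\,\partial\Gamma(\mathcal E^\top\tilde{\mathrm y}),$$
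so $\tilde{\mathrm y}$ is a minimizer. It is unique because $\Lambda^\star$ is strictly convex. ∎

**Remark 2.** Suppose that the original steady-state maps are increasing homeomorphisms. Take them as targets, take $T_0$ to be the identity, and let each $k_0$ contain the agent's optimal steady state. Then the physical signals converge to the optimum of the original problem of [4], without the regularization introduced by the matrices of [1].

## VIII. Case Studies

### A. Minimum-Phase Systems

Consider the SISO system
$$\dot\eta=f_0(\eta,y),\qquad \dot y=f_1(\eta,y)+u,\tag{10}$$
with continuous $f_0,f_1$. The next result is an equilibrium-independent version of the passivation of minimum-phase systems [8]. It uses only the port variables and imposes no growth condition on $f_1$.

**Proposition 2.** *If the $\eta$-subsystem, with input $y$, satisfies (S1) and (S2), then an admissible transformation makes (10) strictly MEIP.*

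*Proof.* Let $\eta_*(v)$ be the equilibrium of the subsystem for $y=v$, and put $u_*(y)=-f_1(\eta_*(y),y)$. Take $S(\eta,v)$ from Lemma 2 and undo the change of input, which preserves a) and b). For $r\ge0$, let
$$m(r,v)=\max\{S(\eta,v):\ \nabla_\eta S^\top f_0(\eta,y)\ge0\text{ for some }|y-v|\le r\}.$$
This function is finite and upper semicontinuous, and $m(0,v)=0$. Interpolating majorants as in Lemma 1 gives a continuous $M(r,v)$, of class $\mathcal K_\infty$ in $r$, with $M>m$ for $r>0$. In the same way, choose a continuous $N(r,y)$, of class $\mathcal K_\infty$ in $r$, which for $r>0$ exceeds
$$\max\{|f_1(\eta,y)+u_*(y)|:\ |v-y|\le r,\ S(\eta,v)\le M(r,v)\}.$$
The feedback
$$u=u_*(y)+\operatorname{sgn}(v-y)N(|v-y|,y)$$
defines an admissible transformation $(u,y)\mapsto(v,y)$.

For constant $v$, consider $\max\{S(\eta,v),M(|y-v|,v)\}$ away from $(\eta_*(v),v)$. When the first term attains the maximum, it strictly decreases by the choice of $M$. When the second does, $|y-v|$ strictly decreases by the choice of $N$. This is a radially unbounded strict Lyapunov function, which proves (S1).

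Let $W_0$ be the function in (S2) for the subsystem. Choose a smooth even function $Y$ with $Y'\ge1$ on $[1,\infty)$, so large that $W_0(\eta)\ge Y(y)$ implies $\dot W_0\le-|y|$. Enlarging $N$, we may also assume
$$N(1,y)\ge|y|+|f_1(\eta,y)+u_*(y)|\quad\text{when }W_0(\eta)\le Y(y)+1.$$

The function $W=Y+\vartheta(W_0-Y)$ is radially unbounded, and $\dot W$ is a convex combination of $\dot W_0$ and $Y'\dot y$. The first has positive weight only where $W_0\ge Y$, and there it tends to $-\infty$ as $|\eta|+|y|\to\infty$. The second has positive weight only where $W_0\le Y+1$. In that region, $|\eta|+|y|\to\infty$ forces $|y|\to\infty$, and $Y'\dot y\le-|y|$ once $|y|\ge|v|+1$. This proves (S2), and Theorem 3 applies. ∎

### B. A Linear System That Needs a Nonlinear Transformation

In contrast with Remark 1, knowledge of the model makes nonlinear maps useful even for linear systems. It is known that continuously joining two linear systems can change their stability [18]. Here a crease along the steady-state relation achieves what no matrix can.

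**Proposition 3.** *Let $\Sigma$ be a minimal realization of*
$$G(s)=\frac{s^3+2s}{s^4+s^3+2s^2+s+1}=\frac1{s^2+1}+\frac{s-1}{s^2+s+1}.$$
*No diffeomorphism, and in particular no matrix, passivizes $\Sigma$. However, for each sufficiently small $\varepsilon>0$ there is $\gamma>0$ such that $\Sigma$ is made MEIP by the admissible transformation*
$$\tilde u=u-\varepsilon|y|,\qquad \tilde y=u-\varepsilon|y|+y/\gamma.$$

*Proof.* Write $G=G_n/G_d$ as in the first fraction. Suppose that a diffeomorphism $T$ passivizes $\Sigma$, and let $Q$ be the indefinite form obtained by composing $\xi\chi$ with $DT(0)$. Extend $Q$ to a Hermitian form on $\mathbb C^2$.

For $\operatorname{Re}s>0$, the real and imaginary parts of $\delta(1,G(s))e^{st}$ are trajectories whose states tend to zero as $t\to-\infty$. Integrate their dissipation inequalities over $(-\infty,0]$, add them, divide by $\delta^2$, and let $\delta\to0$. This gives $Q(1,G(s))\ge0$. By continuity, $Q(G_d(s),G_n(s))\ge0$ for $\operatorname{Re}s\ge0$.

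Choose a real $\kappa$ with $Q(-\kappa,1)<0$. By coprimeness, the polynomial
$$G_d+\kappa G_n=s^4+(1+\kappa)s^3+2s^2+(1+2\kappa)s+1$$
must be Hurwitz. But its third Hurwitz determinant is
$$2(1+\kappa)(1+2\kappa)-(1+\kappa)^2-(1+2\kappa)^2=-\kappa^2,$$
a contradiction.

We next show that $u=\varepsilon|y|$ is stabilizing. Let $(A,B,C)$ be a minimal realization of $G_0=(s-1)/(s^2+s+1)$, and write its state as $\varepsilon\eta$. The closed loop is
$$\ddot p+p=\varepsilon|y|,\qquad \dot\eta=A\eta+B|y|,\qquad y=p+\varepsilon C\eta.$$
With $\mathbf p=(p,\dot p)$, the function $E=\frac12|\mathbf p|^2-\frac\varepsilon2y|y|$ satisfies
$$\dot E=-\varepsilon^2|y|\,C\dot\eta.\tag{11}$$

For $\varepsilon=0$, the vector $\mathbf p$ rotates, and the periodic response of $\eta$ is
$$\eta_*(\mathbf p)=\int_0^\infty e^{At}B\,|p\cos t-\dot p\sin t|\,dt.$$
This map is Lipschitz and positively homogeneous. Put $\Psi(\mathbf p)=|p|\,C(A\eta_*(\mathbf p)+B|p|)$. Let $g_j$ be the Fourier coefficients of $|\cos t|$. By Parseval's identity, the mean of $\Psi$ over the unit circle is
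$$\bar\Psi=\sum_{j\in\mathbb Z}|g_j|^2\operatorname{Re}\big(ijG_0(ij)\big)=\sum_{j\in\mathbb Z}|g_j|^2\frac{j^2(j^2-2)}{(1-j^2)^2+j^2}.$$
Only even harmonics occur in $|\cos t|$, so $\bar\Psi>0$.

The function $\Psi-\bar\Psi|\mathbf p|^2$ has zero mean on circles. It is therefore the derivative along the rotation of a $C^1$ function $\Xi(\mathbf p)$, homogeneous of degree two. Put $w=\eta-\eta_*(\mathbf p)$. Almost everywhere along the closed loop,
$$\dot w=Aw+O(\varepsilon)(|\mathbf p|+|w|).$$
Let $A^\top P+PA=-I$ and define
$$V=E+\varepsilon^2\Xi+\varepsilon^2L\,w^\top Pw.$$
By (11), with a constant $C_1$ independent of $L$ and a constant $C_L$ independent of small $\varepsilon$,
$$\varepsilon^{-2}\dot V\le-\bar\Psi|\mathbf p|^2-L|w|^2+C_1|\mathbf p||w|+C_L\varepsilon(|\mathbf p|^2+|w|^2).$$
This is negative definite if we take $L$ large and then $\varepsilon$ small. Also, $V$ is bounded above and below by positive multiples of $|\mathbf p|^2+|w|^2$, because
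$$\varepsilon y^2=O(\varepsilon|\mathbf p|^2+\varepsilon^3|w|^2).$$
Hence the origin is GAS.

Finally, let $u=\varepsilon|y|+v$. Theorem 1 gives a Lyapunov function for $v=0$ that is homogeneous of degree two. By Young's inequality, a multiple $S$ of it satisfies $\dot S\le\gamma^2v^2-y^2$ for some $\gamma>0$.

Since $G(0)=0$, every equilibrium has $\mathrm y=0$, so shifting the state to any equilibrium leaves the closed loop unchanged. The shifted function therefore satisfies
$$\frac{\dot S}{2\gamma^2}\le\frac12\Big(\Delta v^2-\frac{y^2}{\gamma^2}\Big)\le\Delta v\Big(\Delta v+\frac y\gamma\Big)=\Delta\tilde u\Delta\tilde y.$$
The transformed steady-state relation is the diagonal, which is maximally monotone. ∎

## IX. Conclusions

We studied passivation with respect to all equilibria by nonlinear I/O transformations. For SISO PQI fields, a common passivizing transformation exists exactly when the cones are pairwise compatible and escape to infinity. For an individual square system, transformability to a strictly MEIP system is equivalent to transformability to one satisfying (S1) and (S2).

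The construction in Theorem 3 relies on converse Lyapunov functions and is an existence result. Effective constructions, and a geometric criterion for fields of matrix-valued PQIs, are left for future work.

## Appendix: Proof of Lemma 2

*Change of input.* Let the given ball lie in $|v|\le R$. By (S2), $\sup_x\nabla W^\top F(x,v)$ is locally bounded above. Choose $\phi(v)=\varrho(|v|)v$, with $\varrho$ continuous, nondecreasing and equal to one on $[0,R]$, such that for $|v|\ge R+1$,
$$|\phi(v)|\ge\max\Big\{\max_{|x|\le|v|}|F(x,v)|,\ \sup_x\nabla W^\top F(x,v)\Big\}.$$
Take $\phi(v)$ as the new input and call it $v$ again. Properties (S1) and (S2) persist. In addition, for every compact set $X$,
$$\sup_{x\in X}|F(x,v)|\le C_X(1+|v|),\qquad \nabla W^\top F(x,v)\le C(1+|v|).\tag{12}$$

*Local pieces.* Fix $(x_0,\mathrm v_0)$ with $x_0\ne\mathrm x(\mathrm v_0)$. Take $V$ from Theorem 1 for the input $\mathrm v_0$, scaled so that $V(x_0)=2$. There is an open ball $B$ centered at $\mathrm v_0$ such that
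$$\nabla V^\top F(x,v)<0\quad\text{for }1\le V(x)\le3,\ v\in2B,$$
where $2B$ is the concentric ball of twice the radius.

For every constant $\mathrm v\in2B$, the set $\{V\le1\}$ is forward invariant, so it contains $\mathrm x(\mathrm v)$. These sets shrink to $\mathrm x(\mathrm v_0)$ as $x_0\to\mathrm x(\mathrm v_0)$. This proves that $\mathrm x(\cdot)$ is continuous.

The open sets $\{1<V<3\}\times B$ cover $\{(x,\mathrm v):x\ne\mathrm x(\mathrm v)\}$. Choose a countable subcover, given by $V_j$ and $B_j$. Let $\zeta_j$ be continuous, positive on $B_j$ and zero elsewhere. Let $\theta$ be smooth, with $\theta(1)=0$, $\theta'>0$ on $(1,3)$, and $\theta'=0$ elsewhere. Put
$$S_j(x,\mathrm v)=\zeta_j(\mathrm v)\,\theta(V_j(x)).$$
Each $S_j$ is nonnegative, vanishes at $x=\mathrm x(\mathrm v)$, and is bounded together with $\nabla_xS_j$.

The derivative $\dot S_j$ can be positive only if $\mathrm v\in B_j$ and $v\notin2B_j$. For such pairs, $c(v,\mathrm v)/(1+|v|)$ is bounded away from zero. So (12) gives $\dot S_j\le C_jc$ for some $C_j\ge0$. Choose $\epsilon_j>0$ with
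$$\sum_j\epsilon_j\big(C_j+\sup S_j+\sup|\nabla_xS_j|\big)\le\tfrac1{16}.$$
Then $S^0=\sum_j\epsilon_jS_j$ and $\nabla_xS^0$ are continuous, and $\dot S^0\le c/16$.

When $v=\mathrm v$, every $\dot S_j$ is nonpositive. If also $x\ne\mathrm x(\mathrm v)$, the covering gives an index with $S_j>0$ and $\dot S_j<0$. Hence $S^0$ satisfies a).

*The piece at infinity.* By (S2), there is a continuous $L(\mathrm v)>W(\mathrm x(\mathrm v))$ such that $\dot W\le0$ whenever $W(x)\ge L(\mathrm v)$ and $|v-\mathrm v|\le1$. Put
$$S^\infty(x,\mathrm v)=\epsilon(\mathrm v)\,\vartheta\big(W(x)-L(\mathrm v)\big).$$
Then $\dot S^\infty\le0$ for $|v-\mathrm v|\le1$. For $|v-\mathrm v|\ge1$, the ratio $c/(1+|v|)$ is bounded away from zero, locally uniformly in $\mathrm v$. By (12), a sufficiently small continuous $\epsilon(\mathrm v)>0$ gives $\dot S^\infty\le c/16$.

The sum $S=S^0+S^\infty$ satisfies a) and c). For bounded $(v,\mathrm v)$ and large $|x|$,
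$$S\ge\epsilon(\mathrm v)\big(W-L(\mathrm v)-1\big),\qquad \dot S\le c/16+\epsilon(\mathrm v)\dot W.$$
These inequalities and (S2) give b). ∎
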